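# A SHORT PROOF OF STRICT SADDLE AVOIDANCE FOR WEAKLY CONVEX DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of a theorem of Atenas: for weakly convex problems with the strict saddle property, and for almost every initial point, the limit of the damped Douglas-Rachford method, if it exists, yields a local minimizer. In place of the center-stable manifold theorem, we compare two orbits and complete a square. This shows that the points trapped near a strict saddle meet each line in a certain direction at most once, so Fubini's theorem applies. The proof uses no envelope and no perturbation theory for constrained problems. It also gives a larger range of damping parameters, with a threshold that cannot be improved.

**Keywords.** Douglas-Rachford splitting, weak convexity, strict saddle, active manifold

**Mathematics Subject Classification.** 65K05, 65K10, 90C26, 90C30

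## 1. Introduction and Motivation

We study the problem

$$\min_{x\in\mathbb{R}^d}\ \varphi(x)=f(x)+g(x), \tag{1}$$

where $f$ is a $C^2$ function with $L_f$-Lipschitz gradient, and $g$ is weakly convex and may be nonsmooth. For a stepsize $\gamma>0$ and a parameter $\tau>0$, the Douglas-Rachford (DR) method [LM79] generates

$$\left\{\begin{array}{rcl} x^k&=&\operatorname{prox}_{\gamma f}(z^k)\\ y^k&=&\operatorname{prox}_{\gamma g}(2x^k-z^k)\\ z^{k+1}&=&z^k+\tau(y^k-x^k).\end{array}\right. \tag{2}$$

The method with relaxation $\lambda\in(0,2)$ and damping $\alpha\in(0,1)$ corresponds to $\tau=\alpha\lambda$. If $\{z^k\}$ converges, then $\{x^k\}$ tends to a critical point of $\varphi$. The question is whether that point can be a saddle.

For smooth functions, gradient descent avoids strict saddles from almost every initial point [Lee+16; PP16]. Liu and Yin [LY19] obtained the corresponding result for DR splitting when $g$ is $C^2$ near the critical points. Davis and Drusvyatskiy [DD22] defined strict saddles of nonsmooth functions through active manifolds, and treated the proximal point, proximal gradient and prox-linear methods. Atenas [Ate24, Theorem 4] carried their approach over to (2), and this is the theorem we reprove. The later work [Ate26] treats Davis-Yin splitting, with damping applied to $\{x^k\}$.

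The proof in [Ate24] rests on two substantial results. A perturbation theorem for parametric constrained problems [DD22, Theorem 2.3] gives smoothness of the iteration map. After a continuation argument locates an unstable eigenvalue, the center-stable manifold theorem [Shu87, Theorem III.7] confines the trapped orbits to a null set. The latter theorem also underlies [Lee+16; PP16; LY19; DD22]. Muşat and Boumal [MB26] recently proved a non-autonomous version, by constructing invariant Lipschitz graphs with the graph transform.

Our proof uses neither result, and constructs no invariant graph. It is based on the identity

$$\big(\|J^2v\|^2-\beta\|Jv\|^2\big)-\beta\big(\|Jv\|^2-\beta\|v\|^2\big)=\|(J^2-\beta I)v\|^2, \tag{3}$$

which holds for every self-adjoint operator $J$ on an inner product space. If $\beta$ is not an eigenvalue of $J^2$, the right-hand side absorbs the error of linearization. Consequently, two orbits that separate fast enough in their first step continue to separate until one of them leaves the neighborhood. A short calculation shows that the Jacobian of the DR map at a strict saddle is self-adjoint for a suitable inner product, and exhibits a direction of separation. Monotonicity of the proximal map then makes the result global whenever $\tau<1-\gamma L_f$.

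Several ideas come from earlier work. Lyapunov functions of pairs of points were used by Lewowicz [Lew80]. Identity (3) is a discrete relative of the logarithmic convexity of Agmon and Nirenberg [AN67] and of Simon's growth lemma [Sim83]. Coupling two trajectories along a direction of negative curvature appears in the analysis of perturbed gradient descent in [Jin+17]. Our inner product is the variable metric of [PSB14; LY19], frozen at the fixed point. We keep the identification argument of [HL07; DD22; Ate24] and the countable covering argument of [PP16]. What we contribute is the reduction of saddle avoidance to (3), the direct verification of its hypotheses, and the damping threshold.

Section 2 fixes the definitions and recalls basic facts about proximal maps. Sections 3.1 to 3.3 contain the proof. Section 3.4 recovers the statement of [Ate24], corrects a misprinted constant in it, and shows that the threshold is sharp.

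## 2. Background material

We write $\nabla F$ for the Jacobian of a map $F$, and call a set *null* if it has Lebesgue measure zero. The following is assumed throughout.

**Assumption 1.** *The function $f:\mathbb{R}^d\to\mathbb{R}$ is $C^2$ with $L_f$-Lipschitz gradient. The function $g:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex, meaning that $g+\frac{\rho}{2}\|\cdot\|^2$ is convex. The stepsize satisfies $0<\gamma<\min\{L_f^{-1},\rho^{-1}\}$.*

### 2.1. Proximal maps and the iteration operator

The function $\gamma g+\frac12\|\cdot-w\|^2$ is $(1-\gamma\rho)$-strongly convex. Its unique minimizer $y=\operatorname{prox}_{\gamma g}(w)$ is characterized by $w-y\in\gamma\,\partial g(y)$, where $\partial$ is the Fréchet subdifferential. For every $y'$,

$$\gamma g(y')+\tfrac12\|y'-w\|^2\ \ge\ \gamma g(y)+\tfrac12\|y-w\|^2+\tfrac{1-\gamma\rho}{2}\|y'-y\|^2. \tag{4}$$

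Take $y'=\operatorname{prox}_{\gamma g}(w')$, and add to (4) the same inequality with the two pairs exchanged. This gives

$$\langle y-y',w-w'\rangle\ge(1-\gamma\rho)\|y-y'\|^2. \tag{5}$$

Thus $\operatorname{prox}_{\gamma g}$ is monotone and Lipschitz continuous. So is $\operatorname{prox}_{\gamma f}$, because $f$ is $L_f$-weakly convex.

We regard

$$x=\operatorname{prox}_{\gamma f}(z),\qquad w=2x-z,\qquad y=\operatorname{prox}_{\gamma g}(w),\qquad T(z)=z+\tau(y-x)$$

as continuous functions of $z$, so that (2) reads $z^{k+1}=T(z^k)$. The optimality condition for $x$ gives

$$z=x+\gamma\nabla f(x),\qquad w=x-\gamma\nabla f(x). \tag{6}$$

The optimality condition for $y$, together with $\partial\varphi=\nabla f+\partial g$, gives

$$s(z):=\nabla f(y)-\nabla f(x)+\gamma^{-1}(x-y)\in\partial\varphi(y). \tag{7}$$

At a fixed point of $T$ we have $y=x$ and $s(z)=0$. Hence $x$ is *critical*, that is, $0\in\partial\varphi(x)$.

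### 2.2. Active manifolds and strict saddles

Let $\bar x$ be a critical point of $\varphi$. Following [DD22], a set $\mathcal M\ni\bar x$ is an *active manifold* at $\bar x$ if there is a neighborhood $U$ of $\bar x$ with two properties:

1. Smoothness: $\mathcal M\cap U$ is an embedded $C^2$ manifold, and the restriction of $\varphi$ to it is $C^2$.
2. Sharpness: the subgradients of $\varphi$ at points of $U\setminus\mathcal M$ are bounded away from zero.

Choose a $C^2$ local parametrization $\psi$ of $\mathcal M$ with $\psi(0)=\bar x$. Thus $\psi$ is a homeomorphism from an open neighborhood of $0\in\mathbb{R}^m$ onto a neighborhood of $\bar x$ in $\mathcal M$, and its Jacobian is injective. Set

$$E=\nabla\psi(0),\qquad H=\nabla^2(\varphi\circ\psi)(0).$$

The critical point $\bar x$ is a *strict saddle* if it has an active manifold for which $\langle Ha,a\rangle<0$ for some $a\in\mathbb{R}^m$. The function $\varphi$ has the *strict saddle property* if each of its critical points is a local minimizer or a strict saddle.

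By the chain rule, every $C^2$ function $r$ with $\nabla r(\bar x)=0$ satisfies

$$\nabla^2(r\circ\psi)(0)=E^\top\nabla^2r(\bar x)E. \tag{8}$$

In [DD22; Ate24], negative curvature is expressed through the Hessian of the Lagrangian on the tangent space. That Lagrangian agrees with $\varphi$ on $\mathcal M$ and has zero gradient at $\bar x$, so (8) shows that the two definitions coincide.

## 3. Saddle point avoidance by comparison of two orbits

### 3.1. Orbits trapped near a fixed point

The first result holds for a general map, and takes the place of the center-stable manifold theorem.

**Lemma 1** (Trapped points form a null set)**.** *Let $T:\mathbb{R}^d\to\mathbb{R}^d$ be continuous, and $C^1$ near a fixed point $\bar z$. Suppose that $J=\nabla T(\bar z)$ is self-adjoint for an inner product $\langle\cdot,\cdot\rangle_*$, and that $\langle(J-I)e,e\rangle_*>0$ for some vector $e$. Then there is a closed ball $V$ of positive radius around $\bar z$ such that*

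$$W=\{z:\ T^k(z)\in V\text{ for all }k\ge0\}$$

*meets each line parallel to $e$ at most once. Moreover, $W$ is null.*

*Proof.* The Cauchy-Schwarz inequality gives $\|Je\|_*>\|e\|_*$. Choose $\beta>1$, not an eigenvalue of $J^2$, such that $\|Je\|_*^2>\beta\|e\|_*^2$. Define

$$Q(z,z')=\|T(z)-T(z')\|_*^2-\beta\|z-z'\|_*^2.$$

Write $v=z-z'$. Since $T$ and $T^2$ are $C^1$ near $\bar z$, we have $T^j(z)-T^j(z')=J^jv+o(\|v\|_*)$ for $j=1,2$, as $z,z'\to\bar z$. Using (3) in the norm $\|\cdot\|_*$, we obtain

$$\begin{aligned} Q(z,z')&=\|Jv\|_*^2-\beta\|v\|_*^2+o(\|v\|_*^2),\\ Q\big(T(z),T(z')\big)-\beta Q(z,z')&=\|(J^2-\beta I)v\|_*^2+o(\|v\|_*^2). \end{aligned}$$

By the choice of $\beta$, there is a ball $V$ such that, for distinct $z,z'\in V$, the first expression is positive whenever $v$ is parallel to $e$, and the second is always positive.

Suppose that two distinct points $z,z'\in W$ differ by a multiple of $e$. Both orbits stay in $V$, so

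$$Q\big(T^k(z),T^k(z')\big)\ge\beta^kQ(z,z')\to+\infty.$$

This is impossible, because $Q$ is bounded on $V\times V$. Finally, $W$ is closed, hence measurable, and Fubini's theorem shows that it is null. □

### 3.2. The iteration operator near a strict saddle

We now check the hypotheses of Lemma 1 for the DR map. No restriction on $\tau>0$ is needed here.

**Proposition 1** (Symmetry and an expanding direction)**.** *Let $\bar z$ be a fixed point of $T$ such that $\bar x=\operatorname{prox}_{\gamma f}(\bar z)$ is a strict saddle of $\varphi$. Then $T$ satisfies the hypotheses of Lemma 1 at $\bar z$.*

*Proof.* Take $\mathcal M,\psi,E,H,a$ as in Section 2.2, and put

$$\bar w=w(\bar z),\qquad P=I+\gamma\nabla^2f(\bar x),\qquad D=I-\gamma\nabla^2f(\bar x).$$

The matrices $P$ and $D$ are symmetric positive definite, and they commute. Hence

$$\langle v,v'\rangle_*:=\langle v,DP^{-1}v'\rangle$$

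is an inner product. By (6) and the inverse function theorem, $x$ and $w$ are $C^1$ functions of $z$. Their Jacobians at $\bar z$ are $P^{-1}$ and $DP^{-1}$.

*Smoothness.* As $z\to\bar z$, we have $y(z)\to\bar x$ and $s(z)\to0$. By (7) and sharpness, $y(z)\in\mathcal M$ for $z$ near $\bar z$. Write $y(z)=\psi(t(z))$, so that $t(z)\to0$. Then $t(z)$ minimizes $\Phi(\cdot,w(z))$, where

$$\Phi(t,w)=\gamma g(\psi(t))+\tfrac12\|\psi(t)-w\|^2.$$

This function is $C^2$, since $g\circ\psi=\varphi\circ\psi-f\circ\psi$. Inequality (4), with $w=\bar w$ and $y'=\psi(t)$, shows that

$$K:=\nabla^2_{tt}\Phi(0,\bar w)\succeq(1-\gamma\rho)E^\top E\succ0.$$

The implicit function theorem therefore applies to $\nabla_t\Phi(t,w(z))=0$. It shows that $t(\cdot)$ is $C^1$ near $\bar z$, with $\nabla t(\bar z)=K^{-1}E^\top DP^{-1}$. Thus $T$ is $C^1$ near $\bar z$, and its Jacobian at $\bar z$ is

$$J=I+\tau\big(EK^{-1}E^\top D-I\big)P^{-1}.$$

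*Symmetry.* For all $u,u'\in\mathbb{R}^d$,

$$\langle(J-I)Pu,Pu'\rangle_*=\tau\big\langle(DEK^{-1}E^\top D-D)u,u'\big\rangle. \tag{9}$$

The matrix on the right is symmetric, so $J$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$.

*Expansion.* We have $\Phi(\cdot,\bar w)=\gamma\,\varphi\circ\psi+r\circ\psi$, where $r=\frac12\|\cdot-\bar w\|^2-\gamma f$. Here $\nabla r(\bar x)=0$ by (6), and $\nabla^2r(\bar x)=D$. Hence (8) gives $E^\top DE=K-\gamma H$. Put $e=PEa$ and take $u=u'=Ea$ in (9):

$$\begin{aligned} \tau^{-1}\langle(J-I)e,e\rangle_*&=\big\langle\big[(K-\gamma H)K^{-1}(K-\gamma H)-(K-\gamma H)\big]a,a\big\rangle\\ &=-\gamma\langle Ha,a\rangle+\gamma^2\langle K^{-1}Ha,Ha\rangle\ >\ 0. \end{aligned}$$

□

### 3.3. From local to global avoidance

It remains to ensure that the iteration cannot send a set of positive measure into a null set. This is the only place where damping is used.

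**Proposition 2** (Preimages of null sets)**.** *If $0<\tau<1-\gamma L_f$, then $T^{-1}(N)$ is null for every null set $N$.*

*Proof.* Take $z\ne z'$, with associated points $x,w,y$ and $x',w',y'$, and put $u=x-x'$. Then $\nabla f(x)-\nabla f(x')=Au$, where $A=\int_0^1\nabla^2f(x'+\theta u)\,d\theta$ is symmetric and $\|A\|\le L_f$. By (6),

$$z-z'=(I+\gamma A)u,\qquad w-w'=(I-\gamma A)u.$$

Both vectors are nonzero, and have norm at most $2\|u\|$. Since $\langle y-y',w-w'\rangle\ge0$ by (5),

$$\langle T(z)-T(z'),w-w'\rangle\ge\big\langle\big((1-\tau)I+\gamma A\big)u,(I-\gamma A)u\big\rangle\ge c\|u\|^2,$$

where $c=(1-\tau-\gamma L_f)(1-\gamma L_f)>0$. The last inequality follows by diagonalizing $A$. The Cauchy-Schwarz inequality now gives $\|T(z)-T(z')\|\ge\frac c4\|z-z'\|$. So $T$ has a Lipschitz inverse on its range, and Lipschitz maps between subsets of $\mathbb{R}^d$ send null sets to null sets. □

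**Theorem 1** (Douglas-Rachford splitting avoids strict saddles)**.** *Suppose that Assumption 1 holds and that $0<\tau<1-\gamma L_f$. For almost every $z^0\in\mathbb{R}^d$, if the sequence $\{z^k\}$ in (2) converges to a point $\bar z$, then $\bar x=\operatorname{prox}_{\gamma f}(\bar z)$ is a critical point of $\varphi$ and is not a strict saddle. In particular, if $\varphi$ has the strict saddle property, then $\bar x$ is a local minimizer.*

*Proof.* By continuity, any limit $\bar z$ is a fixed point of $T$, so $\bar x$ is critical by (7).

Let $Z$ be the set of fixed points whose image under $\operatorname{prox}_{\gamma f}$ is a strict saddle. Proposition 1 and Lemma 1 give a ball around each point of $Z$ whose trapped set is null. By Lindelöf's lemma, the interiors of countably many of these balls $V_i$ cover $Z$. Let $W_i$ be their trapped sets.

If $z^k\to\bar z\in Z$, then a tail of the sequence lies in some $V_i$. Therefore

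$$z^0\in\bigcup_i\bigcup_{k\ge0}(T^k)^{-1}(W_i).$$

By Proposition 2, this is a countable union of null sets. □

### 3.4. The range of damping parameters

In [Ate24, Theorem 4], the iteration is $z^{k+1}=(1-\alpha)z^k+\alpha S_\gamma(z^k)$, where $S_\gamma(z)=z+\lambda(y-x)$ by [Ate24, (15)]. This is (2) with $\tau=\alpha\lambda$. The hypothesis there is $\alpha\mu<1$, with

$$\mu=|1-\lambda|+m_g(\kappa+m_f)+m_f,\qquad m_f=\max\Big\{\frac{\gamma L_f}{1-\gamma L_f},1\Big\},\qquad m_g=\max\Big\{\frac{\gamma\rho}{1-\gamma\rho},1\Big\}.$$

The term $\kappa$ stands for a Lipschitz constant of $\operatorname{prox}_{\gamma f}$. It is printed as $L_f/(L_f-\gamma)$, whereas the correct constant, which follows from (5) for $f$ and is recorded in [Ate26], is $1/(1-\gamma L_f)$. The next statement covers the correct constant, and also the printed one whenever it is positive.

**Corollary 1** (Atenas's theorem)**.** *Suppose that Assumption 1 holds and that $\varphi$ has the strict saddle property. Let $\lambda\in(0,2)$ and $\alpha\in(0,1)$ satisfy $\alpha\mu<1$, where $\mu$ is defined with any $\kappa\ge1$. For almost every $z^0$, if the damped DR sequence converges to $\bar z$, then $\operatorname{prox}_{\gamma f}(\bar z)$ is a local minimizer of $\varphi$.*

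*Proof.* With $b=\gamma L_f/(1-\gamma L_f)$,

$$\mu\ge|1-\lambda|+1+2b\ge\lambda(1+b)=\frac{\lambda}{1-\gamma L_f}.$$

Hence $\alpha\lambda<1-\gamma L_f$, and Theorem 1 applies. □

The further hypotheses of [Ate24] are not needed. These are level-boundedness, existence of a minimizer, and a separate active manifold for $g$.

The following example is not part of the proof. It shows that Theorem 1 fails at the endpoint $\tau=1-\gamma L_f$, for all admissible positive values of $L_f$, $\rho$ and $\gamma$.

**Example 1** (Sharpness of the threshold)**.** Let $C=\{x\in\mathbb{R}^2:|x_1|+|x_2|\le1\}$, with indicator function $\delta_C$, and set

$$\varphi(x)=\tfrac\rho2(x_1^2-x_2^2)+\delta_C(x),\qquad f(x)=-\tfrac{L_f}{2}\|x\|^2,\qquad g=\varphi-f.$$

Assumption 1 holds and $\varphi$ is level-bounded. The only critical point in the interior of $C$ is the origin, which is a strict saddle. On the boundary, $\varphi=\frac\rho2(|x_1|-|x_2|)$, so the only critical points there are the global minimizers $(0,\pm1)$. Thus $\varphi$ has the strict saddle property.

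Let $\tau=1-\gamma L_f$. By (6), $z=\tau x$ and $T(z)=\tau y$. Consequently,

$$x^{k+1}=\operatorname{prox}_{\gamma g}\big((1+\gamma L_f)x^k\big).$$

At the vertex $p=(1,0)$, the set $\partial g(p)$ is a translate of the normal cone to $C$, and has nonempty interior. Hence $x^1=p$ for all initial points in a nonempty open set. For these points,

$$x^{k+1}=\Big(\frac{1+\gamma L_f}{1+\gamma L_f+\gamma\rho}\Big)^kp\ \longrightarrow\ 0,$$

so the method converges to the strict saddle.

**Remark 1.** *The misprint must be corrected when the printed $\kappa$ is negative. In Example 1, take $L_f=2/5$, $\gamma=1/2$, $\rho=\lambda=1$ and $\alpha=4/5$. The printed formula gives $\kappa=-4$ and $\mu=-2$. Then $\alpha\mu<1$ holds, although the conclusion fails.*

## 4. Concluding remarks

Beyond basic properties of proximal maps and null sets, the proof uses only the inverse and implicit function theorems and Fubini's theorem. Sharpness places the proximal point on the active manifold, weak convexity makes $K$ positive definite, and negative curvature supplies the direction $e$. Damping plays no part in the local analysis. It only prevents the collapse of sets of positive measure seen in Example 1.

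As in [Ate24, Theorem 4], the conclusion concerns those sequences that converge. Conditions that guarantee convergence are discussed in [Ate24, Section 4]. Lemma 1 says nothing about smoothness of the trapped set, which saddle avoidance does not require. It applies to any other method whose Jacobian at a saddle is self-adjoint for some inner product and has an eigenvalue greater than one, gradient descent being the simplest case.
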